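# ENFORCING ALL ZERO-HALF CUTS IN POLYNOMIAL TIME FOR EDGE-SURVIVABLE NETWORKS WITH ARBITRARY NODE TYPES

Claude

*Autonomous unpublished manuscript*

We study minimum cost networks in which any two nodes $s,t$ must be joined by $\min\{r_s,r_t\}$ edge-disjoint paths, where the node types $r_v$ are arbitrary nonnegative integers. We construct a linear relaxation that can be solved in polynomial time and satisfies every $\{0,\frac12\}$-Chvátal–Gomory cut of the cut formulation. It also satisfies all partition and lifted cover inequalities. This is possible although optimizing over the $\{0,\frac12\}$-closure itself is NP-hard. The main tool is a strengthening, for node types, of Nash-Williams' odd-vertex pairing theorem. It admits odd requirements and certifies the pairing by edge-disjoint paths.

---

Cutting plane codes for survivable network design start from the cut inequalities and add inequalities that exploit integrality. Many of these rest on a parity argument: add some cut inequalities and bounds, divide by two, and round up. The resulting *zero-half cuts* are effective but hard to find. Grötschel, Monma and Stoer (1992) solved real telephone instances with partition and lifted 2-cover inequalities, and proved that separating either class is NP-hard when nodes of type 0 are allowed. They therefore used heuristics. They named instances with many nodes of type 0, and instances with higher and more varied requirements, as the next challenges.

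This paper shows that, in the edge-connectivity model with arbitrary node types, hardness of separation does not put the bound out of reach. One polynomially solvable relaxation implies all zero-half cuts at once, however many cuts are combined and however they are nested or crossed. Its only exponential family of constraints consists of the parity inequalities of a single auxiliary graph. These are separated exactly by the algorithm of Padberg and Rao (1982).

Earlier polynomial results cover special classes. Baïou, Barahona and Mahjoub (2000) separate partition inequalities for spanning problems, and the $F$-partition inequalities of Mahjoub (1994) for a fixed set $F$. Kerivin and Mahjoub (2002) separate partition inequalities for types 1 and 2; see also their survey (2005). Directed formulations imply certain partition inequalities even with nodes of type 0 (Chopra 1992, Magnanti and Raghavan 2005, Chimani et al. 2010). For zero-half cuts of general systems, Caprara and Fischetti (1996) proved that separation is NP-hard, and that it is polynomial when the associated binary matroid is graphic or cographic. Fiorini et al. (2018) used this to optimize over all zero-half cuts for tree augmentation, where the relevant cuts are those of one given tree. That is the closest predecessor of our result. We know of no published polynomial-time relaxation that implies all $F$-partition inequalities, even when every type is 2.

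Our construction builds on the pairing theorem of Nash-Williams (1960), which pairs the odd-degree nodes of a graph so that no cut is crossed too often. The theorem does not directly give a tractable relaxation. It rounds requirements down to even numbers, and testing its cut condition for a given pairing is coNP-complete (Hörsch 2021). We remove both obstacles for requirements given by node types.

Section 1 defines the polyhedra and states the main theorem. Section 2 proves the pairing theorem by decomposition along tight cuts. Section 3 derives the relaxation and the inequalities it implies. Section 4 gives the algorithm and two limits on possible improvements.

## 1. NOTATION, POLYHEDRA AND THE MAIN RESULT

Graphs may have parallel edges; loops created by shrinking are discarded. Let $G=(V,E)$ and $r\in\mathbb Z_+^V$. We write $\delta(W)$ for the set of edges with exactly one end in $W$, and $x(F)=\sum_{e\in F}x_e$. For $\emptyset\ne W\subsetneq V$ put
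$$r(W)=\max_{v\in W}r_v,\qquad \operatorname{con}(W)=\min\{r(W),r(V\setminus W)\}.$$
The cut formulation is
$$x(\delta(W))\ge \operatorname{con}(W)\quad(\emptyset\neq W\subsetneq V),\qquad 0\le x_e\le 1\quad(e\in E).\tag{1}$$
By Menger's theorem its integral solutions are the survivable networks. Their convex hull is denoted by $\mathrm{ECON}(G;r)$.

Number the nodes $t_0,\dots,t_{n-1}$ by nonincreasing type, and write $r_i$ for the type of $t_i$. Every cut has a shore $S$ avoiding $t_0$. For this shore $\operatorname{con}(S)=r_i$, where $t_i$ is the first node of $S$.

Let $S_1,\dots,S_p$ be nonempty subsets of $V\setminus\{t_0\}$ with symmetric difference $H$. Let $F\subseteq\delta(H)$ be such that $\sum_j\operatorname{con}(S_j)+|F|$ is odd. The corresponding *zero-half cut* is
$$\sum_{j=1}^p\bigl(x(\delta(S_j))-\operatorname{con}(S_j)\bigr)+x(\delta(H)\setminus F)+\sum_{e\in F}(1-x_e)\ \ge\ 1.\tag{2}$$

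Every Chvátal–Gomory cut of (1) with multipliers in $\{0,\frac12\}$ is of this form or is implied by (1). Indeed, the edges lying in an odd number of the chosen cuts are those of $\delta(H)$, so exactly one bound must be used for each of them. Using both bounds of an edge, or obtaining an even right-hand side before halving, gives nothing new. The *zero-half closure* $P_{1/2}(G;r)$ is the polytope defined by (1) and (2).

Nodes of type 1 give rise to inequalities that are stronger than halving would suggest. Let $H_1,\dots,H_p$ be disjoint nonempty proper subsets of $V$ with $\operatorname{con}(H_j)\ge1$. Put
$$H=\bigcup_jH_j,\quad D=\bigcup_j\delta(H_j),\quad I_1=\{j:\operatorname{con}(H_j)=1\},\quad I_2=\{j:\operatorname{con}(H_j)\ge2\}.$$
Assume that $t_0\notin H_j$ for $j\in I_1$; this is automatic if $I_2\ne\emptyset$. Let $F\subseteq\delta(H)$ consist of edges whose end in $H$ lies in a set $H_j$ with $j\in I_2$. The *lifted cover inequality* is
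$$x(D\setminus F)\ \ge\ \Bigl\lceil \tfrac12\Bigl(\sum_{j\in I_2}\operatorname{con}(H_j)-|F|\Bigr)\Bigr\rceil+|I_1|.\tag{3}$$

This class contains the lifted 2-cover inequalities of Grötschel, Monma and Stoer (1992), their analogues for higher types (Stoer 1992; Grötschel, Monma and Stoer 1995), and the $F$-partition inequalities. For $F=\emptyset$ it contains the partition inequalities. To obtain those with right-hand side "number of parts minus one," omit the part containing $t_0$.

**Theorem 1.** *For every graph $G$ and every $r\in\mathbb Z_+^V$ there is a polytope $Q(G;r)$ with the following properties.*

a. *$\mathrm{ECON}(G;r)\subseteq Q(G;r)\subseteq P_{1/2}(G;r)$.*

b. *Every point of $Q(G;r)$ satisfies all inequalities (3).*

c. *Given $(G,r)$, linear optimization and separation over $Q(G;r)$ can be done in polynomial time.*

Thus, whenever a point violates any inequality (2) or (3), we can cut it off in polynomial time by an inequality valid for $\mathrm{ECON}(G;r)$. The inequality found need not itself be of type (2) or (3).

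## 2. DECOMPOSITION AND ROUTED PAIRINGS

### 2.1. The Pairing Theorem

A *terminal system* consists of a graph $N$ on $V$, distinct nodes $t_0,\dots,t_q$ called *terminals*, and integers $r_1\ge\dots\ge r_q\ge0$. Write $d(X)=|\delta_N(X)|$. For $X\subseteq V\setminus\{t_0\}$ let $\rho(X)$ be the largest $r_i$ with $t_i\in X$, or 0 if there is none.

The system is *feasible* if $d(X)\ge\rho(X)$ for all such $X$. Equivalently, each $t_i$ with $i\ge1$ has $r_i$ edge-disjoint paths to $t_0$. A feasible system is *minimal* if deleting any edge makes it infeasible. A set $X$ is *tight* if $d(X)=\rho(X)\ge1$.

Give each $t_i$ with $i\ge1$ a new *twin* node $t_i^*$, and put
$$V^+=V\cup\{t_1^*,\dots,t_q^*\},\qquad U=\{t_it_i^*: r_i\text{ odd}\}.$$
A *join* is a multiset $M$ of pairs of nodes of $V^+$ such that all degrees in $N+U+M$ are even. The pairs need not be edges of $N$. A *pairing* is a join whose pairs are disjoint. A pairing therefore covers exactly the odd-degree nodes of $N+U$.

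For $1\le i\le q+1$, let $N_i$ arise from $N$ by shrinking $\{t_0,\dots,t_{i-1}\}$ to one node, again called $t_0$. Define $\pi_i:V^+\to V(N_i)$ by
$$\pi_i(t_j)=t_0\ \ (j<i),\qquad \pi_i(t_j^*)=t_0\ \ (j\le i),\qquad \pi_i(t_j^*)=t_j\ \ (j>i),$$
and let $\pi_i$ fix all other nodes. Note that
$$\pi_i(t_j^*)=\pi_i(t_j)\qquad\text{for } j\ne i.\tag{4}$$

We use two kinds of routing for a join $M$.

- An *$i$-routing*, for $1\le i\le q$, is a family of edge-disjoint paths in $N_i$. It has one path from $\pi_i(u)$ to $\pi_i(v)$ for each $uv\in M$, and $r_i$ further paths from $t_i$ to $t_0$.
- A *double routing at $w\in V$* is a family of edge-disjoint paths in $N_{q+1}$. It has one path from $\pi_{q+1}(u)$ to $\pi_{q+1}(v)$ for each $uv\in M$, and two further paths from $\pi_{q+1}(w)$ to $t_0$.

Paths may have length zero. It is enough to exhibit edge-disjoint walks, since walks can be shortened to paths.

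**Theorem 2.** *Every feasible terminal system has a pairing that admits an $i$-routing for every $i=1,\dots,q$. If the system is minimal, the pairing can be chosen to admit, in addition, a double routing at every nonisolated node.*

When all $r_i$ are even, the routings show that at most $d(X)-\rho(X)$ pairs cross $X$. This is the cut condition of Nash-Williams, for node types. Deleting an edge and shrinking a tight set are steps from the known proofs of his theorem; see Frank (1993). Shrinking the earlier terminals into the root is familiar from the minimum cut algorithm of Hao and Orlin (1994). Here it allows an induction on the number of terminals, and no splitting-off theorem is needed.

**Lemma 1.** *If a join admits certain routings, then some pairing admits routings of the same kinds.*

**Proof.** As long as two pairs $uv$ and $vw$ share a node, replace them by $uw$, or delete both if $u=w$. All degree parities are preserved. In each routing, concatenate the two corresponding paths. ∎

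### 2.2. Decomposition Along a Tight Cut

Let $X$ be a tight set of a feasible system, and let $t_a$ be its first terminal. Then $d(X)=r_a$. We define two systems, in which terminals keep their indices and requirements.

- $N'$ arises by shrinking $X$ to a node called $t_a$. Its terminals are $t_a$ and the terminals outside $X$.
- $N''$ arises by shrinking $V\setminus X$ to a node called $t_0$. Its terminals are $t_0$ and the terminals in $X$.

Both systems are feasible, because each of their cuts is a cut of $N$ with the same requirement.

**Lemma 2.** *If $N$ is minimal, then $N'$ and $N''$ are minimal.*

**Proof.** Suppose that $N'-e$ or $N''-e$ is feasible. The two shrunk nodes have degree exactly $r_a$, so $e\notin\delta(X)$. Hence both systems obtained from $N-e$ by shrinking are feasible.

Each of them has $r_a$ edge-disjoint paths between $t_a$ and $t_0$, and these use every edge of $\delta(X)$. So in $N-e$ the edges of $\delta(X)$ can be prolonged by edge-disjoint paths inside $X$ to $t_a$, and by edge-disjoint paths outside $X$ to $t_0$.

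For $t_i\notin X$, take $r_i$ edge-disjoint paths to $t_0$ in the first system and insert the inner prolongations. For $t_i\in X$, use the second system and the outer prolongations. This shows that $N-e$ is feasible, a contradiction. ∎

**Lemma 3.** *If $N'$ and $N''$ have pairings that admit all their $i$-routings, then so does $N$. If these pairings also admit double routings at all nonisolated nodes, then so does the pairing for $N$.*

**Proof.** Let $M'$ and $M''$ be the given pairings.

Consider the $a$-routing of $M''$. No terminals are shrunk for it, because $t_a$ is the first terminal of $X$. Its $r_a$ paths from $t_a$ to $t_0$ use all edges at $t_0$, so every other path of positive length avoids $t_0$. Only $t_0$ and $t_a^*$ are mapped to $t_0$. If $r_a$ is odd, both are covered by $M''$, and so they are paired with each other. If $r_a$ is even, neither is covered. Put $M^\circ=M''\setminus\{t_0t_a^*\}$. The routing gives:

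**(A)** The subgraph $N[X]$ contains the following edge-disjoint paths: for each $e\in\delta(X)$, a path from the inner end of $e$ to $t_a$; and for each $uv\in M^\circ$, a path from $\pi_a(u)$ to $\pi_a(v)$.

Now consider the $a$-routing of $M'$. The shrunk node $t_a$ has degree $r_a$ in $N'$, and one more edge to its twin if $r_a$ is odd. So $M'$ does not cover it. The $r_a$ paths from $t_a$ to $t_0$ use all edges at $t_a$. This gives:

**(B)** The graph $N_a-X$ contains the following edge-disjoint paths: for each $e\in\delta(X)$, a path from the outer end of $e$ to $t_0$; and for each $uv\in M'$, a path from $\pi_a(u)$ to $\pi_a(v)$.

Let $M=M'\cup M^\circ$. The set $M^\circ$ covers exactly the odd-degree nodes of $N+U$ among $X$ and the twins $t_j^*$ with $t_j\in X$, $j>a$. The set $M'$ covers exactly the remaining odd-degree nodes. So $M$ is a pairing for $N$. We construct its routings, putting $i=q+1$ in the case of a double routing at $w$.

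*Case 1: $t_i\notin X$, or $w\notin X$ for a double routing.* Take the corresponding routing of $M'$. Prolong each edge of $\delta(X)$ that it uses by the path to $t_a$ from (A). Add the paths for $M^\circ$ from (A). After shrinking $\{t_0,\dots,t_{i-1}\}$ we have edge-disjoint walks in $N_i$.

The walks that come from the routing of $M'$ have the required ends. The walk for $uv\in M^\circ$ joins $\pi_i(\pi_a(u))$ and $\pi_i(\pi_a(v))$. A twin $t_j^*$ covered by $M^\circ$ has $j>a$ and $t_j\in X$, so $j\neq i$. By (4), these ends are $\pi_i(u)$ and $\pi_i(v)$.

*Case 2: $t_i\in X$, or $w\in X$ for a double routing.* Here $i\ge a$, so $N_i$ arises from $N_a$ by further shrinking. Take the corresponding routing of $M''$, and discard the trivial path for $t_0t_a^*$ if present. Prolong each edge of $\delta(X)$ that it uses by the path to $t_0$ from (B). Add the paths for $M'$ from (B). Again we obtain edge-disjoint walks in $N_i$.

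It remains to check that $\pi_i(\pi_a(u))=\pi_i(u)$ for every $u$ covered by $M'$. This is clear for $u\in V$. For $u=t_j^*$ with $j\le a$, both sides equal $t_0$. For $u=t_j^*$ with $j>a$, we have $t_j\notin X$. Hence $j\ne i$, and (4) applies. ∎

### 2.3. Proof of the Pairing Theorem

**Proof of Theorem 2.** We use induction on $|V|+|E(N)|+q$. If $q=0$, no $i$-routing is required and a minimal system has no edges, so any pairing will do. Let $q\ge1$.

Suppose that $N-e$ is feasible for some edge $e$. Take a pairing for $N-e$ by induction, add the pair of ends of $e$, and route this pair along $e$. The result is a join for $N$ with all $i$-routings, and Lemma 1 applies. No double routings are required in this case.

So let $N$ be minimal. If some tight set $X$ has $|X|\ge2$ and $|V\setminus X|\ge2$, we are done by induction and Lemmas 2 and 3.

Assume there is no such set. By minimality every edge lies in the cut of a tight set. Therefore
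$$\text{every edge is incident with } t_0 \text{ or with a terminal } t_j \text{ such that } d(t_j)=r_j.\tag{5}$$
In particular, no two nonterminals are adjacent.

Put $v=t_q$, and remove $v$ from the list of terminals. By induction the resulting system has a pairing with $i$-routings for all $i<q$. If $r_q$ is odd, add the pair $vv^*$. We obtain a join for the original system. By (4), the added pair needs only a trivial path when $i<q$. Lemma 1 now gives a pairing $M$ with $i$-routings for all $i<q$. We show that the remaining routings exist automatically.

The nodes of $N_q$ are $t_0$, $v$ and the nonterminals. All nodes of $V^+$ other than $v$ and the nonterminals are mapped to $t_0$. Let $\epsilon=1$ if $M$ covers $v$, and $\epsilon=0$ otherwise. Then $\epsilon\equiv d(v)-r_q\pmod 2$, and hence $r_q+\epsilon\le d(v)$. It therefore suffices to find edge-disjoint paths to $t_0$, namely $d(v)$ from $v$ and one from each nonterminal of odd degree. Each pair of $M$ can then be routed through $t_0$.

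Let a nonterminal $w$ have $\alpha$ edges to $v$ and $\beta$ edges to $t_0$ in $N_q$. If $\alpha>0$, then (5) gives $d(v)=r_q$, and feasibility gives
$$r_q\le d(\{v,w\})=r_q-\alpha+\beta.$$
So $\beta\ge\alpha$ in every case, and $\beta\ge\alpha+1$ if $d(w)$ is odd. Every edge from $v$ to $w$ can thus be continued to $t_0$ by its own edge. If $d(w)$ is odd, one more edge from $w$ to $t_0$ is left over. Together with the edges from $v$ to $t_0$, these are the required paths. So $M$ has a $q$-routing.

Finally, in $N_{q+1}$ every edge joins a nonterminal to $t_0$. Route each pair of $M$ through $t_0$, using one edge at each covered nonterminal. This is already a double routing at every terminal. By minimality, a nonisolated nonterminal $w$ has degree at least 2, and so at least 3 if it is covered. Two edges from $w$ to $t_0$ therefore remain, which gives the double routing at $w$. ∎

## 3. THE RELAXATION AND THE INEQUALITIES IT IMPLIES

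### 3.1. Flow and Parity Constraints

Return to the instance $(G,r)$ and fix $q\in\{0,\dots,n-1\}$. Regard $t_0,\dots,t_q$ as terminals, and define $V^+$, $U$, $G_i$ and $\pi_i$ as in Section 2. Let $K$ be a set of new edges, one for each pair of nodes of $V^+$. Let $\Gamma$ be the graph on $V^+$ whose edge set is the disjoint union of $E$, $U$ and $K$.

Define $L_q$ as the set of all $(x,m)\in[0,1]^E\times[0,1]^K$ that satisfy the following two conditions.

**Flow constraints.** For each $i=1,\dots,q$, the graph $G_i$ with capacities $x$ carries a fractional multicommodity flow with demand $r_i$ between $t_i$ and $t_0$, and demand $m_{uv}$ between $\pi_i(u)$ and $\pi_i(v)$ for every $uv\in K$. Different values of $i$ use the capacities separately.

**Parity constraints.** Let $\xi$ equal $x$ on $E$, 1 on $U$, and $m$ on $K$. For all $Y\subseteq V^+$ and all $F\subseteq\delta_\Gamma(Y)$ with $|F|$ odd,
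$$\xi(\delta_\Gamma(Y)\setminus F)+\sum_{e\in F}(1-\xi_e)\ge1.\tag{6}$$

Inequalities (6) are those of the cycle polytope of $\Gamma$ (Barahona and Grötschel 1986). Below, $m(\delta(Y))$ denotes the total $m$-value of the edges of $K$ leaving $Y$.

**Lemma 4.** *Let $N$ be a subgraph of $G$ that is feasible for $t_0,\dots,t_q$, and let $M$ be a pairing as in Theorem 2. Then the incidence vectors of $N$ and $M$ form a point of $L_q$.*

**Proof.** The $i$-routings provide the flows. The graph $N+U+M$ meets every cut of $\Gamma$ in an even number of edges. This intersection differs from any odd set $F$ in at least one edge, which is (6). ∎

Let $S\subseteq V\setminus\{t_0\}$ contain a terminal, and let $t_i$ be its first terminal. Define
$$S^+=\pi_i^{-1}(S)=S\cup\{t_j^*: t_j\in S,\ i<j\le q\}.$$
So $S^+$ contains the twins of all terminals of $S$ except the first.

**Lemma 5.** *We have $|U\cap\delta_\Gamma(S^+)|\equiv\operatorname{con}(S)\pmod 2$, and every $(x,m)\in L_q$ satisfies*
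$$m(\delta(S^+))\le x(\delta(S))-\operatorname{con}(S).\tag{7}$$

**Proof.** The only edge of $U$ that can leave $S^+$ is $t_it_i^*$. It is present exactly when $r_i=\operatorname{con}(S)$ is odd.

The set $S$ avoids $t_0,\dots,t_{i-1}$, so it defines a cut of capacity $x(\delta(S))$ in $G_i$. The total demand across this cut is $r_i+m(\delta(S^+))$. ∎

**Lemma 6.** *Let $(x,m)\in L_q$ and $Y_1,\dots,Y_p\subseteq V^+$. Let $H$ be the symmetric difference of the sets $Y_j\cap V$, and let $F\subseteq\delta_G(H)$. If $|F|+\sum_j|U\cap\delta_\Gamma(Y_j)|$ is odd, then*
$$\sum_{j=1}^p m(\delta(Y_j))+x(\delta_G(H)\setminus F)+\sum_{e\in F}(1-x_e)\ge1.\tag{8}$$

**Proof.** Let $Y$ be the symmetric difference of the sets $Y_j$. Then $\delta_\Gamma(Y)$ is the symmetric difference of the cuts $\delta_\Gamma(Y_j)$. Consequently:

- $E\cap\delta_\Gamma(Y)=\delta_G(H)$;
- $m(\delta(Y))\le\sum_jm(\delta(Y_j))$;
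- the set $F'=F\cup(U\cap\delta_\Gamma(Y))$ has odd size.

Apply (6) to $Y$ and $F'$. The edges of $U$ contribute zero, and (8) follows. ∎

### 3.2. Zero-Half Cuts

Take $q=n-1$, so that every node is a terminal, including those of type 0. Put
$$Q_0=\{x:(x,m)\in L_{n-1}\text{ for some }m\}.$$

**Theorem 3.** $\mathrm{ECON}(G;r)\subseteq Q_0\subseteq P_{1/2}(G;r)$.

**Proof.** The first inclusion follows from Lemma 4 and convexity.

Let $(x,m)\in L_{n-1}$. Since $m\ge0$, inequality (7) shows that $x$ satisfies (1). Given a zero-half cut (2), apply Lemma 6 with $Y_j=S_j^+$. Its parity hypothesis holds by Lemma 5. Substituting (7) into (8) gives (2). ∎

### 3.3. Partition and Lifted Cover Inequalities

To obtain (3) we split a network into a core, which serves the nodes of type at least 2, and directed trees, which reach the nodes of type 1. This splitting follows the directed models cited above and Balakrishnan, Magnanti and Mirchandani (2004). The double routings make it compatible with the parity constraints.

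Now let the terminals $t_0,\dots,t_q$ be $t_0$ and all nodes of type at least 2. Replace each edge $e$ by two opposite arcs $e'$ and $e''$. Let $Q_1$ be the set of $x\in[0,1]^E$ for which there are $(z,m)\in L_q$ and arc capacities $y\ge0$ such that
$$z_e+y_{e'}+y_{e''}\le x_e\qquad(e\in E),\tag{9}$$
and such that the following holds. For each node $t\ne t_0$ of type 1 there is a vector $\lambda^t\in\mathbb R_+^V$ with $\lambda^t(V)=1$ for which

1. the arcs with capacities $y$ carry a flow in which each node $w$ sends $\lambda_w^t$ units to $t$;
2. the graph $G_{q+1}$ with capacities $z$ carries a multicommodity flow with demands $m_{uv}$ between $\pi_{q+1}(u)$ and $\pi_{q+1}(v)$ for $uv\in K$, and $2\lambda^t_w$ between $\pi_{q+1}(w)$ and $t_0$ for $w\in V$.

**Theorem 4.** *$\mathrm{ECON}(G;r)\subseteq Q_1$, and every point of $Q_1$ satisfies all inequalities (3).*

**Proof.** Let $N$ be a survivable network. Choose a subgraph $C$ of $N$ that is minimal feasible for $t_0,\dots,t_q$, and a pairing $M$ for $C$ as in the second part of Theorem 2. Let $z$ and $m$ be their incidence vectors. By Lemma 4, $(z,m)\in L_q$.

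Let $C_0$ consist of $t_0$ and the nonisolated nodes of $C$. Shrink $C_0$ in $N$, take a spanning tree of the component containing it, and direct the tree away from $C_0$. Let $y$ be the incidence vector of these arcs. The tree uses no edge of $C$, so (9) holds.

Each node $t\neq t_0$ of type 1 is reached by a directed path, possibly trivial, from some $w\in C_0$. Let $\lambda^t$ be the unit vector at $w$. Condition 1 holds. If $q\ge1$, then $w$ is nonisolated in $C$, and the double routing at $w$ gives condition 2. If $q=0$, then $w=t_0$ and $M=\emptyset$, so condition 2 is trivial. This proves the inclusion.

Now let $x\in Q_1$, with associated $z,m,y$, and consider an inequality (3).

For $j\in I_2$, let $S_j$ be the shore of $\delta(H_j)$ that avoids $t_0$. It contains a terminal. Put $Y_j=S_j^+$. By Lemma 5, the number of edges of $U$ leaving $Y_j$ has the parity of $\operatorname{con}(H_j)$, and
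$$m(\delta(Y_j))\le z(\delta(H_j))-\operatorname{con}(H_j).\tag{10}$$

For $j\in I_1$, the set $H_j$ contains a node $t$ of type 1 and no terminal. Put $Y_j=H_j$. No edge of $U$ leaves $Y_j$. Write $\delta^-(H_j)$ for the set of arcs entering $H_j$. Conditions 1 and 2 give
$$y(\delta^-(H_j))\ge1-\lambda^t(H_j),\qquad z(\delta(H_j))\ge m(\delta(Y_j))+2\lambda^t(H_j).$$
Hence
$$m(\delta(Y_j))\le z(\delta(H_j))+2y(\delta^-(H_j))-2.\tag{11}$$

The symmetric difference of the sets $Y_j\cap V$ is $H$ or $V\setminus H$. Put
$$b=\sum_{j\in I_2}\operatorname{con}(H_j)+2|I_1|-|F|.$$
Consider the left-hand side of (8), with $z$ in place of $x$. It is always nonnegative, and by Lemma 6 it is at least 1 when $b$ is odd. Substituting (10) and (11) yields
$$\sum_{j=1}^pz(\delta(H_j))+z(\delta(H)\setminus F)-z(F)+2\sum_{j\in I_1}y(\delta^-(H_j))\ \ge\ 2\lceil b/2\rceil .$$

The terms in $z$ add up to $2z(D\setminus F)$. The arc sets $\delta^-(H_j)$, $j\in I_1$, are disjoint. Their arcs belong to edges of $D\setminus F$, because no edge of $F$ has an end in a set $H_j$ with $j\in I_1$. By (9), the left-hand side is at most $2x(D\setminus F)$. This proves (3). ∎

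## 4. THE ALGORITHM AND ITS LIMITS

### 4.1. Solving the Relaxation

**Proof of Theorem 1.** Put $Q(G;r)=Q_0\cap Q_1$. Parts a and b follow from Theorems 3 and 4.

For part c, write all flows with arc variables. Then $Q(G;r)$ is the projection of a polytope with polynomially many variables and coefficients of polynomial size. Apart from two families of type (6), it has polynomially many constraints.

We separate (6) by the standard reduction to odd cuts. Subdivide each edge $e$ of $\Gamma$. Give one half capacity $\xi_e$, give the other half capacity $1-\xi_e$, and mark the latter. Let $T$ be the set of nodes incident with an odd number of marked halves. A cut contains an odd number of marked halves exactly when its shores contain an odd number of nodes of $T$; call such a cut $T$-odd.

A cut of capacity less than 1 cannot contain both halves of an edge. So the $T$-odd cuts of capacity less than 1 correspond exactly to the violated inequalities (6), with $F$ the set of edges whose marked half is cut. A minimum $T$-odd cut can be found in polynomial time (Padberg and Rao 1982).

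For rational polytopes of polynomially bounded facet or vertex complexity, optimization and separation are polynomially equivalent (Grötschel, Lovász and Schrijver 1988). We can therefore optimize over the lifted polytope, and hence over its projection. A second application of the equivalence gives separation over the projection. ∎

### 4.2. Complexity of the Closure

Two features of Theorem 1 might look avoidable: $Q(G;r)$ may be smaller than the closure, and its description has exponential size. The first cannot be avoided unless P = NP, and the second cannot be avoided at all. The reduction below starts from 3-way cuts, as do those of Grötschel, Monma and Stoer (1992).

**Theorem 5.**

a. *Deciding whether $x\in P_{1/2}(G;r)$ is coNP-hard, even if three nodes have type 1 and all others have type 0. Hence optimization over $P_{1/2}(G;r)$ is NP-hard.*

b. *Let $G=K_{h+1}$ with $h$ even, and let all types be 2. Every extended formulation of a polytope between $\mathrm{ECON}(G;r)$ and $P_{1/2}(G;r)$ has $2^{\Omega(h)}$ inequalities.*

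**Proof.** a. Let $\mu$ be the least number of edges whose deletion separates three given nodes $s_1,s_2,s_3$ of a graph from one another. Deciding whether $\mu\le B$ is NP-complete (Dahlhaus et al. 1994).

Give $s_1,s_2,s_3$ type 1 and all other nodes type 0. Give each edge the value $x_e=\varepsilon=1/(12(B+1))$. Join each two of the $s_i$ by two new edges of value $23/72$. Every cut with requirement 1 contains four new edges, so it has slack at least $5/18$. In particular, $x$ satisfies (1). We show that $x$ violates some inequality (2) if and only if $\mu\le B$.

If $\mu\le B$, use the three cuts of an optimal 3-way partition and $F=\emptyset$. The left-hand side of (2) is $2(23/12+\varepsilon\mu)-3<1$.

Conversely, let (2) be violated. Each edge of $\delta(H)$ contributes at least $x_e$ to the left-hand side, so $\delta(H)$ separates no two of the $s_i$. In particular it contains no new edge. An edge of $F$ would contribute $1-\varepsilon$, and it would lie in some $\delta(S_j)$ of slack at least $\varepsilon$. Hence $F=\emptyset$.

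The number of sets $S_j$ with requirement 1 is therefore odd. It is at most three, since each has slack greater than $1/4$. Each of these cuts isolates one $s_i$ from the other two. Since $\delta(H)$ separates no two of them, each $s_i$ is isolated exactly once, say by $\delta(S_i)$.

The cut $\delta(S_1\triangle S_2)$ is contained in $\delta(H)\cup\bigcup_{j\ge3}\delta(S_j)$. So the violation implies
$$2x\bigl(\delta(S_1)\cup\delta(S_2)\bigr)=x(\delta(S_1))+x(\delta(S_2))+x(\delta(S_1\triangle S_2))<4.$$
The set $\delta(S_1)\cup\delta(S_2)$ separates the three nodes from one another. Thus $23/12+\varepsilon\mu<2$, that is, $\mu\le B$. Hardness of optimization follows from its equivalence with separation.

b. Intersect the polytope with the equations $x_{t_0v}=1$ and $x(\delta(v))=2$ for all $v\ne t_0$, and project onto the edges of $G-t_0$. The image contains every perfect matching of $G-t_0$, because a perfect matching together with the star at $t_0$ is 2-edge-connected.

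Every point of the image is nonnegative and has degree 1 at each node. For an odd set $H\subseteq V\setminus\{t_0\}$, apply (2) to the singletons of $H$, with $F$ the set of edges from $t_0$ to $H$. This gives $x(\delta_{G-t_0}(H))\ge1$.

By Edmonds (1965), these constraints describe the perfect matching polytope of $K_h$, so the image equals that polytope. Its extended formulations need $2^{\Omega(h)}$ inequalities (Rothvoss 2017). ∎

The proof of part b uses only lifted 2-cover inequalities, besides (1). So no polynomial-size flow or orientation model can imply all of them, and an exponential family such as (6) is necessary.

### 4.3. Open Questions

Theorem 1 concerns edge connectivity with requirements $\min\{r_s,r_t\}$. The polytope $Q(G;r)$ is also a relaxation of the node-connected problem, but we do not claim that it enforces zero-half cuts derived from node cut inequalities. We also leave open the case of arbitrary pairwise requirements, since our decomposition uses the fact that the first terminal of a shore determines its requirement. Finally, the relaxation is large and has not been implemented. Its value inside a branch-and-cut code remains to be tested.
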